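# SDP Relaxations of Robust SOS-convex Programs under Intersection Ellipsoidal Uncertainty: Tightness Criteria and Sharp Multiplier Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider feasible robust SOS-convex polynomial programs with nonempty bounded intersection ellipsoidal uncertainty sets. Chuong and Jeyakumar proved that a natural semidefinite programming (SDP) relaxation of such a program is tight when the program is solvable and well-posed. We analyze the same relaxation without these hypotheses. Its value is always that of the program obtained by shrinking the uncertainty sets to certain faces. We then divide the uncertainty sets into three geometric types. The relaxation is tight for all data exactly when all sets are polytopes. It is tight for all data with a full-dimensional feasible set exactly when no set is of the third type. When its value is finite, that value is approached within $\epsilon$ by multipliers of size $O(\epsilon^{1-\kappa})$, with an explicit $\kappa$. This exponent is optimal for every prescribed family of uncertainty sets, provided that constraints without uncertainty may be added.

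*Keywords:* Robust optimization, SOS-convex polynomial, SDP relaxation, duality gap, error bound.

*Mathematics Subject Classification:* 90C22, 90C25, 90C34, 90C46.

## 1. Introduction

A robust SOS-convex polynomial program has infinitely many constraints, indexed by the points of its uncertainty sets. For many such sets, its Lagrangian dual is nevertheless a single semidefinite program. Two questions then arise. When is this relaxation *tight*, that is, when does it have the same value as the robust program? And when its optimum is not attained, how large must a nearly optimal solution be?

Tightness with attainment is known under the Slater condition or related regularity conditions [5, 7, 11]. For polytopic uncertainty, tightness needs no qualification [12]. Chuong and Jeyakumar [6, Theorem 2.4] proved tightness for bounded intersection ellipsoidal uncertainty, assuming that the program has a solution and satisfies a closedness condition called well-posedness. That condition is not necessary, and their theorem does not bound the multipliers. Extended duals [10, 18] remove duality gaps in conic programming, but they change the dual problem.

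Here we keep the relaxation of [6], assume only feasibility, and obtain three results.

1. The value of the relaxation is that of a reduced robust program, found in at most $n$ steps, where $n$ is the number of variables (Theorem 2.3). This characterizes tightness and contains [6, Theorem 2.4].
2. The bounded intersection ellipsoidal sets fall into three types, represented by a polytope, a disc and a half-disc. Well-posedness can be dropped for all data exactly when all sets are of type I. It can be replaced by full-dimensionality of the feasible set exactly when no set is of type III (Theorem 3.5).
3. If the value of the relaxation is finite, multipliers of size $O(\epsilon^{1-\kappa})$ approach it within $\epsilon$ (Theorem 4.2). The exponent is optimal for each family of uncertainty sets, if constraints without uncertainty may be added (Theorem 4.3).

To describe $\kappa$, let $d$ bound the degrees of the constraints, with $d=1$ or $d$ even, and let $c$ be the codimension of the feasible set. If there are more than $c$ uncertain constraints, all of one type, then $\kappa$ is as follows.

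| Type I | Type II | Type III |
|---|---|---|
| $d^c$ | $\max\{2,d\}^c$ | $2^{\min\{c+1,n\}}d^c$ |

Formula (7) covers arbitrary families. It involves neither the dimension of the uncertain parameters nor the number of ellipsoids.

The reduction in the first result adapts the classical ideas of Abrams [1] and of facial reduction [4]. The third result rests on a Hölder error bound. Such bounds go back to [24] for convex quadratic systems and to [23] for linear matrix inequalities. For finitely many convex polynomial inequalities, Borwein, Li and Yao [3] asked whether the exponent $1/d^n$ is valid, and this was recently confirmed in [8]. We claim no novelty for that case, and we use the dimension reduction scheme of [3]. The bounds for infinite polynomial systems in [14] depend on the dimension of the parameter. Our main contribution is the classification, which determines the exact worst-case effect of each uncertainty set.

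Section 2 computes the value of the relaxation. Section 3 introduces the three types and proves the tightness criteria. Section 4 gives the multiplier bounds and their sharpness. Section 5 concludes.

## 2. The value of the SDP relaxation

We write $\Sigma^2$ for the cone of sums of squares of polynomials, and $[y]_+:=\max\{y,0\}$. A polynomial $h$ is *SOS-convex* if $h(x)-h(y)-\nabla h(y)^\top(x-y)$ is a sum of squares in $(x,y)$. Convex quadratics and even powers of a coordinate are examples. For nonnegative functions, $u\lesssim w$ means that on each bounded set, $u\le Mw$ for some constant $M$.

**Model problem.** We consider

$$\text{(P)}\qquad \inf_{x\in\mathbb R^n}\{f(x)\mid g_j(x,t)\le0\ \ \forall t\in T_j,\ j=1,\dots,q\},$$

where $g_j(x,t):=p_j^0(x)+\sum_{i=1}^{s_j}t^ip_j^i(x)$. The polynomials $f$ and $g_j(\cdot,t)$, $t\in T_j$, are SOS-convex. The latter have degree at most $d$, where $d=1$ or $d\ge 2$ is even. Each $T_j$ is a nonempty bounded set given by finitely many inequalities:

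$$T_j=\{t\in\mathbb R^{s_j}\mid \|W_j^lt\|^2+(a_j^l)^\top t+b_j^l\le0,\ l=1,\dots,q_j\}.\tag{1}$$

A constraint is *ordinary* if $T_j$ is a singleton. Throughout, the feasible set $C$ is assumed nonempty. We put

$$c:=n-\dim C,\qquad r(x):=\max_j\max_{t\in T_j}[g_j(x,t)]_+ .$$

Following [6], (P) is *well-posed* if the set

$$\Omega:=\{(\gamma,z)\in\mathbb R\times\mathbb R^q\mid \exists x:\ f(x)\le\gamma,\ g_j(x,t)\le z_j\ \ \forall t\in T_j,\ \forall j\}$$

is closed.

**SDP relaxation problem.** Let $K$ be the cone of all $\mu=(\mu_j^0,\mu_j')_{j}$, with $\mu_j^0\ge0$ and $\mu_j'=(\mu_j^1,\dots,\mu_j^{s_j})$, such that

$$\begin{pmatrix}\mu_j^0I&W_j^l\mu_j'\\ (W_j^l\mu_j')^\top&-(a_j^l)^\top\mu_j'-b_j^l\mu_j^0\end{pmatrix}\succeq0\qquad\text{for all }j,l.$$

With $\ell_\mu:=\sum_j\sum_{i=0}^{s_j}\mu_j^ip_j^i$, the relaxation of [6] is

$$\text{(SDP)}\qquad \sup\{\gamma\mid f+\ell_\mu-\gamma\in\Sigma^2,\ \mu\in K\}.$$

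By the Schur complement and the boundedness of $T_j$, we have $\mu\in K$ exactly when $(\mu_j^0,\mu_j')=\lambda_j(1,t_j)$ with $\lambda_j\ge0$ and $t_j\in T_j$; see [6, proof of Theorem 2.3]. In that case $\ell_\mu=\sum_j\lambda_jg_j(\cdot,t_j)$.

We measure multipliers by $|\mu|:=\sum_j\mu_j^0$, which is equivalent on $K$ to the Euclidean norm. Let $\omega(R)$ be the value of (SDP) under the additional linear constraint $|\mu|\le R$. Then $\omega(R)\uparrow\sup(\mathrm{SDP})$ as $R\to\infty$.

The next lemma collects known facts; for (ii) and (iii), see [8] and [9], respectively.

**Lemma 2.1. (Convex polynomials)** *Let $h$ be a convex polynomial.*

(i) *If $h$ is bounded above on a half-line with direction $u$, then $\nabla h(\cdot)^\top u$ is a nonpositive constant.*

(ii) *If $h\ge0$, $\deg h\le d$ and $Z:=h^{-1}(0)\neq\emptyset$, then $Z$ is an affine subspace and $\operatorname{dist}(\cdot,Z)^d\lesssim h$.*

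(iii) *If $h\ge0$ is SOS-convex, then $h\in\Sigma^2$.*

**Proof.** (i) By [20, Theorem 8.6], $s\mapsto h(x+su)$ is nonincreasing for every $x$. A nonincreasing convex polynomial on $\mathbb R$ is affine. Its slope is the value at $u$ of the recession function of $h$, so it does not depend on $x$ [20, Theorem 8.5].

(ii) The set $Z$ is convex, and a polynomial vanishing on a segment vanishes on the whole line. Hence $Z$ is affine, and by (i), $h$ is invariant along $Z$. Assume that $0\in Z\neq\mathbb R^n$, and let $\eta>0$ be the minimum of $h$ over the unit vectors $u\perp Z$. For such $u$, the function $s\mapsto h(su)$ is nondecreasing on $[0,\infty)$. Lagrange interpolation at $0,s/d,\dots,s$ gives

$$\eta\le h(u)\le(d+1)(d/s)^d\,h(su)\qquad(0<s\le1).$$

For $s\ge1$ we have $h(su)\ge\eta$. The estimate follows.

(iii) A convex polynomial bounded below has a minimizer $x^*$ [2, Theorem 3]. Take $y=x^*$ in the definition of SOS-convexity. □

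**Lemma 2.2. (Penalty form of the relaxation)** *For $R\ge0$, we have $\omega(R)=\inf_x\{f(x)+Rr(x)\}$. If this value is finite, the supremum defining $\omega(R)$ is attained.*

**Proof.** The set $K_R:=\{\mu\in K\mid|\mu|\le R\}$ is compact and convex, and $\max_{\mu\in K_R}\ell_\mu(x)=Rr(x)$. The minimax theorem [22] gives

$$\inf_x(f+Rr)=\max_{\mu\in K_R}\inf_x(f+\ell_\mu).$$

Now apply Lemma 2.1(iii). □

**Reduction of the uncertainty sets.** Start with $F_j:=T_j$. Call $u$ a *recession direction* if the derivatives along $u$ of $f$ and of all $g_j(\cdot,t)$, $t\in F_j$, are nonpositive constants. Denote these constants by $f'(u)$ and $g_j'(u,t)$. The latter is affine in $t$.

Suppose that some recession direction has $f'(u)=0$ and $g_j'(u,t)<0$ for some $j$ and $t\in F_j$. Then replace every $F_j$ by its exposed face

$$\{t\in F_j\mid g_j'(u,t)=0\},$$

which may be empty or all of $F_j$. Repeat as long as possible.

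Let $L$ be the subspace of directions along which $f$ and all $g_j(\cdot,t)$, $t\in F_j$, are constant. Each step enlarges $L$ strictly, so there are at most $n$ steps. With the final sets $F_j$, define

$$(\mathrm P_F)\qquad\inf\{f(x)\mid g_j(x,t)\le0\ \ \forall t\in F_j,\ j=1,\dots,q\}.$$

Let $r_F$ be its residual, defined like $r$. An empty $F_j$ imposes no constraint, and $r_F:=0$ if all $F_j$ are empty.

**Theorem 2.3. (Value of the relaxation)** *For every feasible problem* (P) *and every run of the reduction,*

$$\sup(\mathrm{SDP})=\inf(\mathrm P_F),$$

*and $(\mathrm P_F)$ has a solution if this value is finite. Thus* (SDP) *is tight if and only if $\inf(\mathrm P)=\inf(\mathrm P_F)$.*

**Proof.** [**The reduction preserves the relaxation**] Consider a step with direction $u$. Suppose that $f+\sum_j\lambda_jg_j(\cdot,t_j)$ is bounded below, with $t_j\in F_j$ whenever $\lambda_j>0$. Its constant slope along $u$ must vanish. Hence $g_j'(u,t_j)=0$ whenever $\lambda_j>0$, and no feasible point of (SDP) is lost. By Lemma 2.2,

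$$\omega(R)=\inf(f+Rr_F)\le f_F:=\inf(\mathrm P_F).$$

If $f_F=-\infty$, we are done. Assume that $f_F$ is finite.

[**Localization to a ball**] No recession direction has $f'(u)<0$, because $f_F$ is finite. Since the reduction has stopped, all recession directions lie in $L$. By Lemma 2.1(i), the nonempty closed convex set

$$S:=\{x\in L^\perp\mid f(x)\le f_F+1,\ r_F(x)\le1\}$$

contains no half-line, so it is compact. As $f$ and $r_F$ are invariant along $L$, the problem $(\mathrm P_F)$ has a solution $\bar x\in S$.

Let $B$ be a closed ball of $L^\perp$, centered at $\bar x$, whose boundary sphere misses $S$. Put $R_0:=f_F-\min_Bf$. For $R\ge R_0$, the convex function $f+Rr_F$ is at least $f_F$ on that sphere and equals $f_F$ at $\bar x$. It is therefore at least $f_F$ on $L^\perp\setminus B$. Consequently,

$$\omega(R)=\min_B\,(f+Rr_F)\qquad(R\ge R_0).\tag{2}$$

A minimizer $x_R$ in (2) satisfies $r_F(x_R)\le R_0/R$ and $f(x_R)\le\omega(R)$. Its cluster points as $R\to\infty$ are feasible for $(\mathrm P_F)$. Hence $\lim\omega(R)\ge f_F$. □

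**Corollary 2.4. (Sufficient conditions for tightness)** *Let $J$ be the set of indices $j$ for which $T_j$ is not a polytope and $F_j\ne T_j$. Then* (SDP) *is tight under either of the following conditions.*

(a) (P) *is well-posed.*

(b) *Some feasible point $\hat x$ of $(\mathrm P_F)$ satisfies $g_j(\hat x,t)<0$ for all $t\in F_j$ and $j\in J$.*

**Proof.** Consider a step with direction $u$ that replaces $F_j'$ by $F_j''$. We have

$$f(x+su)=f(x),\qquad g_j(x+su,t)=g_j(x,t)+sg_j'(u,t)\quad(t\in F_j').$$

Suppose that $g_j(x,\cdot)<\eta$ on $F_j''$. Then $g_j'(u,\cdot)$ is negative on the compact set $\{t\in F_j'\mid g_j(x,t)\ge\eta\}$. Hence $g_j(x+su,\cdot)<\eta$ on $F_j'$ for all large $s$. The same implication holds with non-strict inequalities if $F_j''=F_j'$. By checking vertices, it also does so if $F_j'$ is a polytope.

Let $x$ be feasible for $(\mathrm P_F)$. In case (a), undoing the steps in reverse order gives $(f(x),\eta,\dots,\eta)\in\Omega$ for every $\eta>0$. Since $\Omega$ is closed, $\inf(\mathrm P)\le f(x)$.

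In case (b), undo the steps starting from $(1-\tau)x+\tau\hat x$, where $0<\tau<1$, with $\eta=0$. This gives a feasible point of (P) with the same objective value as the starting point. Letting $\tau\downarrow0$, we again get $\inf(\mathrm P)\le f(x)$. Theorem 2.3 completes the proof. □

Part (a) recovers [6, Theorem 2.4]. Part (b) applies under the Slater condition, for polytopic uncertainty, and when the solution set is nonempty and bounded, since then no step occurs. It also applies in other cases.

**Example 2.5. (Tightness without well-posedness)** Minimize $x_2$ over $\mathbb R^2$ subject to $x_2^2\le0$ and

$$(t^1-1)x_1+t^2-1\le0\qquad\text{for all }t=(t^1,t^2)\text{ with }\|t\|\le1.$$

The worst case of the second constraint is $\sqrt{x_1^2+1}-x_1-1$, whose infimum $-1$ is not attained. Thus $(0,0,-1)\in\operatorname{cl}\Omega\setminus\Omega$. The Slater condition also fails. The direction $(1,0)$ reduces the disc to the point $(1,0)$, where the constraint reads $-1\le0$. So Corollary 2.4(b) applies. Here $\omega(R)=-1/(4R)$, and the common value $0$ is not attained in (SDP).

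## 3. Tight SDP relaxations and three types of uncertainty sets

Let $T=\{t\mid\varphi_l(t)\le0\ \forall l\}$ be a nonempty bounded set of the form (1), where $\varphi_l$ has quadratic part $\|W^lt\|^2$. For $\bar t\in T$, put

$$A(\bar t):=\mathbb R_+(T-\bar t),\qquad D(\bar t):=\operatorname{cl}A(\bar t),\qquad\Lambda(\bar t):=D(\bar t)\cap(-D(\bar t)).$$

These are the cone of feasible directions, the tangent cone, and its lineality space. We omit $\bar t$ when it is clear. Let $E:=\operatorname{span}(T-\bar t)$, let $I:=\{l\mid\varphi_l(\bar t)=0\}$, and put $\psi_l(v):=\nabla\varphi_l(\bar t)^\top v$. Then

$$\varphi_l(\bar t+w)=\psi_l(w)+\|W^lw\|^2\qquad(l\in I).\tag{3}$$

**The three types.** Consider the condition

$$A(t)+\Lambda(t)=D(t)\qquad\text{for every }t\in T.\tag{4}$$

It is modelled on the closedness condition that defines nice cones [17]. Polytopes satisfy it. We say that $T$ is of

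- *type I* if it is a polytope;
- *type II* if it satisfies (4) and is not a polytope;
- *type III* if it does not satisfy (4).

An ellipsoid of dimension at least two is of type II: at a boundary point, $D$ is a half-space of $E$ whose relative interior lies in $A$. Condition (4) is preserved by Cartesian products, so bounded circular cylinders are also of type II.

The restricted ellipsoids $\{t\in\mathbb R^s\mid\|t\|\le1,\ t^1,\dots,t^p\ge0\}$ of [6, 11], with $s\ge2$ and $1\le p\le s$, are of type III. Indeed, at $\bar t=(0,\dots,0,1)$ the vector $v=(1,0,\dots,0)$ lies in $D$. Every vector of $v+\Lambda$ is a nonzero tangent to the sphere, so none lies in $A$.

**Lemma 3.1. (Tangent cones)** *We have $D=\{v\in E\mid\psi_l(v)\le0,\ l\in I\}$. In particular, $D$ is polyhedral. For each $v\in D$, there is $w$ such that $\bar t+sv+s^2w\in T$ for all small $s\ge0$.*

**Proof.** The inclusion $\subset$ follows from (3). Let $v$ belong to the right-hand side, and let $\hat t$ be in the relative interior of $T$. Put $w:=\sigma(\hat t-\bar t)$ with $\sigma>0$.

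If $\varphi_l(\hat t)=0$, then the convex polynomial $\varphi_l$ vanishes on $T$, and hence on $\bar t+E$. If $\varphi_l(\hat t)<0$ and $l\in I$, then (3) gives

$$\varphi_l(\bar t+sv+s^2w)\le s^2\big(\sigma\varphi_l(\hat t)+\|W^lv\|^2\big)+O(s^3).$$

The inequalities with $l\notin I$ hold near $\bar t$. So, for a large fixed $\sigma$, the curve lies in $T$ for small $s\ge 0$. In particular, $v\in D$. □

**Lemma 3.2. (Types of faces)** *The type of a nonempty exposed face $F$ of $T$ is at most the type of $T$.*

**Proof.** Faces of polytopes are polytopes, so it suffices to show that $F$ inherits (4). Fix $\bar t\in F$ and write $F=\{t\in T\mid\xi(t-\bar t)=0\}$, where $\xi$ is linear and nonpositive on $D$. Then $F$ has the form (1). Lemma 3.1, applied to $F$ and to $T$, gives $D_F=D\cap E_F$. (This is tangential exposure in the sense of [21].) Hence $\Lambda_F=\Lambda\cap E_F$.

Write $v\in D_F$ as $w+z$ with $w\in A$ and $z\in\Lambda$. Since $\xi(v)=\xi(z)=0$, we get $\xi(w)=0$. Thus $w\in A_F$, and $z=v-w\in\Lambda\cap E_F=\Lambda_F$. □

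The next lemma supplies all our lower bounds.

**Lemma 3.3. (A quadratic test function)** *If $T$ is not a polytope, there are affine functions $\alpha,\beta$ with $\alpha^2\le\beta$ on $T$ such that*

$$\theta(y):=\max_{t\in T}\{\alpha(t)y-\beta(t)\}$$

*satisfies $\theta(0)=0$ and $0<\theta(y)\le y^2$ for $y>0$. If $T$ is of type III, one can also arrange that $\alpha\ge0$ on $T$.*

**Proof.** [**Choosing a direction**] Suppose that $A(t)=D(t)$ for all $t\in T$. Each $D(t)$ is then generated by finitely many feasible directions, so $T$ coincides with $t+D(t)$ near $t$. A small punctured neighborhood of $t$ therefore contains no extreme point of $T$. By compactness, $T$ has finitely many extreme points and is a polytope. Hence, for type II, we can choose $\bar t$ and $v\in D\setminus A$.

For type III, choose $\bar t$ at which (4) fails. The pointed polyhedral cone $D/\Lambda$ is generated by its extreme rays. So we can choose $v\in D\setminus(A+\Lambda)$ that spans an extreme ray modulo $\Lambda$.

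In both cases, put

$$I_v:=\{l\in I\mid\psi_l(v)=0\},\qquad N:=\{w\in E\mid\psi_l(w)=0,\ W^lw=0,\ l\in I_v\}.$$

All $\psi_l$, $l\in I$, vanish on $\Lambda$. So a vector $w\in N\cap(v+\Lambda)$ has $\psi_l(w)<0$ for $l\in I\setminus I_v$, and (3) shows that

$$N\cap(v+\Lambda)\subset A.\tag{5}$$

[**Choosing the functions**] We define $\alpha$ and $\beta$ as linear functions of $w=t-\bar t$. Let $\beta:=-\sum_{l\in I_v}\psi_l$, so that $\beta(v)=0$.

For type II, (5) gives $v\notin N$. Choose $\alpha$ vanishing on $N$ with $\alpha(v)>0$.

For type III, extremality means that the equations $\psi_l=0$, $l\in I_v$, cut out $\mathbb Rv+\Lambda$ in $E$. Thus $N\subset\mathbb Rv+\Lambda$. By (5), the subspace $N$ misses $v+\Lambda$, so $N\subset\Lambda$. Take $\alpha:=-\sum_{l\in I}\psi_l$. It vanishes on $N$, is nonnegative on $D$, and is positive at $v$.

[**The estimates**] For $w\in T-\bar t$ and $l\in I_v$, (3) gives

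$$0\le\|W^lw\|^2\le-\psi_l(w)\le\beta(w).$$

Since $\alpha$ vanishes on $N$, its restriction to $E$ is a linear combination of the $\psi_l$ and the rows of $W^l$, $l\in I_v$. As $T$ is bounded, $\alpha^2\le M\beta$ on $T-\bar t$ for some $M$. Rescale $\alpha$ so that $M=1$. Then $0\le\theta(y)\le y^2/4$. For $y>0$, the linear function $y\alpha-\beta$ is positive at $v\in\operatorname{cl}A$, and hence at some point of $T-\bar t$. So $\theta(y)>0$. □

For the upper bounds, consider one constraint $g(x,t)=p^0(x)+\sum_it^ip^i(x)\le0$, $t\in T$, with $x$ in an affine space $X$. Call $\bar t\in T$ a *vanishing scenario* if $g(\cdot,\bar t)\equiv0$ on $X$. Put $h_v:=\sum_iv^ip^i$ and $G:=\max_{t\in T}g(\cdot,t)$.

**Lemma 3.4. (Vanishing scenarios)** *Suppose that each $g(\cdot,t)$, $t\in T$, is convex of degree at most $d$ on $X$, and that $\bar t$ is a vanishing scenario. Then the following hold on $X$.*

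(i) *For $v\in D(\bar t)$, the polynomial $h_v$ is convex of degree at most $d$, and $[h_v]_+\lesssim G^{1/2}$.*

(ii) *If finitely many vectors $v_i$ generate $D(\bar t)$, the constraint is equivalent to the inequalities $h_{v_i}\le0$.*

(iii) *If $T$ satisfies (4) and $h_v\equiv0$ for all $v\in\Lambda(\bar t)$, the constraint is equivalent to finitely many of its own inequalities $g(\cdot,t_i)\le0$.*

**Proof.** We have $g(\cdot,t)=h_{t-\bar t}$ and $G\ge0$.

(i) By Lemma 3.1, there are $w$ and $s_0>0$ with $t(s):=\bar t+sv+s^2w\in T$ for $0\le s\le s_0$. So $h_v=\lim_{s\downarrow0}g(\cdot,t(s))/s$ is convex of degree at most $d$. On a given bounded set, choose $M>0$ with $|h_w|\le M$ and $h_v\le2Ms_0$. There $G\ge sh_v-Ms^2$ for $0\le s\le s_0$. Taking $s=[h_v(x)]_+/(2M)$ gives $G(x)\ge[h_v(x)]_+^2/(4M)$.

(ii) One implication follows from (i). The other holds because each $t-\bar t$, $t\in T$, is a nonnegative combination of the $v_i$.

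(iii) Write $v_i=\tau_i(t_i-\bar t)+z_i$ with $\tau_i\ge0$, $t_i\in T$ and $z_i\in\Lambda$. Then $h_{v_i}=\tau_ig(\cdot,t_i)$, and (ii) applies. □

**Theorem 3.5. (Uncertainty sets with tight relaxations)** *Fix nonempty bounded sets $T_1,\dots,T_q$ of the form (1). Let* (P) *range over all feasible problems with these uncertainty sets, in any number of variables.*

(i) (SDP) *is tight for all these problems if and only if every $T_j$ is of type I.*

(ii) (SDP) *is tight for all these problems with $\operatorname{int}C\ne\emptyset$ if and only if no $T_j$ is of type III. In that case, it attains its value whenever $\operatorname{int}C\ne\emptyset$ and $\inf(\mathrm P)$ is finite.*

**Proof.** [**Sufficiency**] For (i), apply Corollary 2.4(b) with $J=\emptyset$.

For (ii), let $\hat x\in\operatorname{int}C$. By weak duality, we may assume that $\inf(\mathrm P)$ is finite. Replace each type I constraint by its vertex inequalities. Suppose that a type II constraint has a vanishing scenario $\bar t$. For $v\in\Lambda(\bar t)$, Lemma 3.4(i), applied to $\pm v$, shows that $h_v=0$ on $C$. Hence $h_v\equiv0$, and we replace the constraint by finitely many of its own inequalities. Finally, delete all ordinary inequalities that are identically zero.

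The resulting subsystem still defines $C$, and none of its polynomials is identically zero. A convex polynomial that is nonpositive near $\hat x$ and zero at $\hat x$ vanishes identically. So $\hat x$ is a Slater point of the subsystem. Lagrange duality [20, Theorem 28.2] gives $R\ge0$ with $f+Rr\ge\inf(\mathrm P)$ on $\mathbb R^n$. Lemma 2.2 yields tightness and attainment.

[**Necessity**] Suppose that $T_1$ is not a polytope, and take $\alpha,\beta,\theta$ from Lemma 3.3. On $\mathbb R^2$, let

$$f(x):=(x_1-1)^2,\qquad g_1(x,t):=\alpha(t)x_1-\beta(t)x_2,\qquad g_j:=-1\quad(j>1).$$

If $x_1>0$ and $\sigma:=\max\{x_2,1\}$, then $r(x)\ge\sigma\theta(x_1/\sigma)>0$. Since $0\in C$, we have $\min(\mathrm P)=1$.

On the other hand, $f(1,\sigma)=0$ and $r(1,\sigma)=\sigma\theta(1/\sigma)\le1/\sigma$ for all $\sigma>0$. Lemma 2.2 gives $\sup(\mathrm{SDP})=0$. If $T_1$ is of type III, we take $\alpha\ge0$ on $T_1$. Then $C$ contains the quadrant $\{x_1\le0,\ x_2\ge0\}$ and so has interior points. □

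Sufficiency in (i) is known [6, 12], and necessity in (i) is close to Mirkil's characterization of polyhedral cones by closed projections [16]. Part (ii) separates ellipsoids from restricted ellipsoids, which the theorem of [6] treats alike.

## 4. Sharp bounds on the multipliers

Let $m_2$ and $m_3$ be the numbers of indices $j$ for which $T_j$ is of type II and of type III, respectively. Put

$$m:=\begin{cases}m_2+m_3&\text{if }d=1,\\ m_3&\text{if }d\ge2,\end{cases}\qquad k:=\begin{cases}c+1&\text{if }m_3\ge1\text{ and }c<n,\\ c&\text{otherwise,}\end{cases}\tag{6}$$

and

$$\kappa:=2^{\min\{m,k\}}\,d^{\,c}.\tag{7}$$

**Proposition 4.1. (Error bound for robust constraints)** *For every feasible problem* (P), *we have $\operatorname{dist}(\cdot,C)\lesssim r^{1/\kappa}$.*

The proof combines the dimension reduction of [3] with Lemma 3.4. Counting the non-polyhedral constraints separately is in the spirit of [15].

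**Proof.** We proceed in rounds. A round starts with an affine space $X\supset C$ and a system on $X$ with solution set $C$. Its constraints are convex of degree at most $d$, and its uncertainty sets are singletons or some of the $T_j$. Let $\rho$ be its residual, which is convex and hence Lipschitz on bounded sets. Initially, $X=\mathbb R^n$ and $\rho=r$.

Each round has a *cost* $e\ge1$ and one of two outcomes.

- It *ends* the process by proving that $\operatorname{dist}(\cdot,C)\lesssim\rho^{1/e}$ on $X$.
- It *cuts* $X$ to an affine space $H$ with $C\subset H\subsetneq X$. It then supplies a system on $H$ with solution set $C$ and residual $\rho'$ such that

$$\operatorname{dist}(x,H)+\rho'(\pi_Hx)\lesssim\rho(x)^{1/e}\quad\text{on }X,\tag{8}$$

where $\pi_H$ is the orthogonal projection onto $H$.

There are at most $c$ cuts. Since $\operatorname{dist}(x,C)\le\operatorname{dist}(x,H)+\operatorname{dist}(\pi_Hx,C)$, it suffices to show that the product of the costs is at most $\kappa$.

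If $\dim X=0$, we end with cost $1$. Otherwise, replace each type I constraint by its vertex inequalities. Also replace each type II constraint to which Lemma 3.4(iii) applies by finitely many of its own inequalities. These changes do not increase the residual, which we still call $\rho$.

[**Case 1: a remaining type II constraint has a vanishing scenario**] Let $\bar t$ be that scenario. By Lemma 3.4(i), the polynomials $h_v$, $v\in\Lambda(\bar t)$, are both convex and concave, so they are affine. They satisfy $|h_v|\lesssim\rho^{1/2}$, and they are not all zero. Their common zero set $H$ therefore satisfies $C\subset H\subsetneq X$ and $\operatorname{dist}(\cdot,H)\lesssim\rho^{1/2}$.

On $H$, Lemma 3.4(iii) applies, and we replace this constraint by finitely many of its own inequalities. Then

$$\rho'(\pi_Hx)\le\rho(\pi_Hx)\lesssim\rho(x)+\operatorname{dist}(x,H).$$

So (8) holds with cost $2$, and one type II constraint has been removed.

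[**Case 2: no remaining type II constraint has a vanishing scenario**] Replace all type III constraints that have a vanishing scenario by the finite systems of Lemma 3.4(ii). Delete all ordinary inequalities that are identically zero on $X$. The new residual satisfies $\tilde\rho\lesssim\rho^{1/e_0}$, where $e_0=2$ if a type III constraint was removed and $e_0=1$ otherwise. No polynomial of the new system is identically zero on $X$.

Suppose first that the new system is empty or has a Slater point $\hat x$. In the first case, $C=X$. In the second, let all constraint values at $\hat x$ be at most $-\eta<0$. As in [19], convexity gives

$$x+\frac{\tilde\rho(x)}{\tilde\rho(x)+\eta}(\hat x-x)\in C.$$

In both cases $\operatorname{dist}(\cdot,C)\lesssim\tilde\rho$, and we end with cost $e_0$. Here $\dim C=\dim X>0$, so $c<n$.

Otherwise, the minimax theorem gives polynomials $u_i$ of the new system and weights $\lambda_i>0$ summing to $1$ such that

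$$0\le\ell:=\sum_i\lambda_iu_i\le\tilde\rho\quad\text{on }X.$$

If $\ell\not\equiv0$, let $H$ be its zero set. It contains $C$, and Lemma 2.1(ii) gives $\operatorname{dist}(\cdot,H)\lesssim\tilde\rho^{1/d}$.

If $\ell\equiv0$, then $\lambda_1u_1=-\sum_{i>1}\lambda_iu_i$. So $u_1$ is affine and $|\lambda_1u_1|\le\tilde\rho$. It vanishes on $C$ but not identically. Its zero set $H$ therefore satisfies the same estimate.

In either situation, restrict the new system to $H$. The Lipschitz argument of Case 1 gives (8) with cost $e_0d$.

[**Counting the costs**] A cut costs at most $d$ and the last round costs $1$, except that these bounds may double in a round that removes a constraint counted by $m$. Note that Case 1 needs no doubling when $d\ge2$. So at most $m$ rounds are doubled. There are at most $c$ cuts, and the last round can be doubled only if $m_3\ge1$ and $c<n$. So at most $k$ rounds are doubled. The product of the costs is therefore at most $2^{\min\{m,k\}}d^c$. □

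**Theorem 4.2. (Size of the multipliers)** *Let* (P) *be feasible, and let $\kappa$ be given by (7).*

(i) *Suppose that $\gamma^*:=\sup(\mathrm{SDP})$ is finite. There is a constant $M$, depending on the data, such that for each $\epsilon\in(0,1]$ some $\mu\in K$ satisfies*

$$f+\ell_\mu-\gamma^*+\epsilon\in\Sigma^2,\qquad|\mu|\le M\epsilon^{1-\kappa}.$$

*If $\kappa=1$, then* (SDP) *attains its value.*

(ii) *A feasible point $\bar x$ solves* (P) *if and only if there is a constant $M$ such that for each $\epsilon\in(0,1]$ some $\mu\in K$ satisfies*

$$f+\ell_\mu-f(\bar x)+\epsilon(1+\|x\|^2)\in\Sigma^2,\qquad|\mu|\le M\epsilon^{1-\kappa}.$$

**Proof.** We use the elementary inequality

$$y\le\epsilon+\epsilon^{1-\kappa}y^\kappa\qquad(y\ge0,\ \epsilon>0).\tag{9}$$

(i) The feasible set of $(\mathrm P_F)$ contains $C$. By Lemma 3.2, the reduction does not raise the type of any set. Hence the numbers $c$, $m$ and $k$ for $(\mathrm P_F)$ are at most those for (P), and Proposition 4.1 holds for $(\mathrm P_F)$ with the exponent $1/\kappa$.

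By Theorem 2.3, $\gamma^*=\min(\mathrm P_F)$. Since $f$ is Lipschitz on bounded sets, there is $M_1$ such that, on the ball $B$ in (2),

$$f\ge\gamma^*-M_1r_F^{1/\kappa}\ge\gamma^*-\epsilon-M_1^\kappa\epsilon^{1-\kappa}r_F.$$

With $M:=\max\{R_0,M_1^\kappa\}$, formula (2) gives $\omega(M\epsilon^{1-\kappa})\ge\gamma^*-\epsilon$. Lemma 2.2 supplies $\mu$. If $\kappa=1$, then $\omega(M)=\gamma^*$, and this value is attained.

(ii) For sufficiency, evaluate the certificate at a feasible point and let $\epsilon\downarrow0$.

Conversely, let $\bar x$ solve (P), and put $\eta:=\epsilon/(1+\|\bar x\|)$. By Proposition 4.1 and (9), there is $M_2\ge 0$, independent of $\epsilon$, such that

$$\Psi:=f-f(\bar x)+M_2\eta^{1-\kappa}r\ge-\eta$$

on the unit ball around $\bar x$. The function $\Psi$ is convex and $\Psi(\bar x)=0$. So, for all $x$,

$$\Psi(x)\ge-\eta\max\{1,\|x-\bar x\|\}\ge-\epsilon(1+\|x\|^2).$$

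Now apply Lemma 2.2 to the SOS-convex objective $f+\epsilon(1+\|x\|^2)$. □

Under the hypotheses of [6, Theorem 2.4], part (i) holds with $\gamma^*=\min(\mathrm P)$. Part (ii) is a counterpart of the optimality characterization [6, Theorem 2.3] that remains valid when (SDP) has a gap. Adding a small coercive term is a standard device (compare [13]); the point here is the bound on $\mu$.

Both bounds are sharp for every family of uncertainty sets. The construction inserts the functions of Lemma 3.3 into the chain of inequalities in [3, Example 3.1].

**Theorem 4.3. (Sharpness for prescribed uncertainty sets)** *Fix nonempty bounded sets $T_1,\dots,T_q$ of the form (1), integers $n\ge1$ and $0\le c\le n$, and a degree $d\ge 1$ that is $1$ or even. Suppose that $\kappa>1$ in (7). Then there is a well-posed problem* (P) *with the following properties.*

- *It has one constraint for each $T_j$ and finitely many further ordinary constraints, all of degree at most $d$.*
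- *Its objective is linear, its feasible set has codimension $c$, and $\min(\mathrm P)=\sup(\mathrm{SDP})=0$.*
- *If $0<\epsilon\le1/(2n+2)$, $\mu\in K$ and $f+\ell_\mu+\epsilon(1+\|x\|^2)\ge0$ on $\mathbb R^n$, then*

$$|\mu|\ge\tfrac12\big((2n+2)\epsilon\big)^{1-\kappa}.$$

*In particular, $\kappa$ cannot be lowered in either part of Theorem 4.2.*

**Proof.** [**Construction**] Since $\kappa>1$, we have $k\ge1$. Assign $\min\{m,k\}$ of the sets counted by $m$ to distinct positions $i\in\{1,\dots,k\}$. If $k=c+1$, do so in such a way that position $c+1$ receives a set of type III, as (6) permits.

Put $x_0:=0$, $d_i:=d$ for $i\le c$, and $d_{c+1}:=1$. At a position $i$ with an assigned set $T$, take $\alpha,\beta$ from Lemma 3.3, with $\alpha\ge0$ on $T$ for type III, and impose

$$\alpha(t)x_i^{d_i}-\beta(t)-x_{i-1}\le0\qquad\forall t\in T.$$

These polynomials are SOS-convex, because either $d_i=1$, or $d_i$ is even and $T$ is of type III. At each other position, impose $x_i^{d_i}-x_{i-1}\le0$. Give each unassigned set the constraint $-1\le0$. Finally, impose $0\le x_i\le1$ for $i\le c$ and $-1\le x_i\le1$ for $i>c$, and let $f(x):=-x_k$.

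[**The feasible set**] Recall that $\theta(0)=0$ and $\theta(y)>0$ for $y>0$. By induction, the constraints force $x_1=\dots=x_c=0$. If $k=c+1$, the last link of the chain then says exactly that $x_{c+1}\le0$, because there $\alpha\ge0$. Thus $C$ has codimension $c$ and $\min(\mathrm P)=0$.

Because of the box constraints, the points $x$ associated with a convergent sequence in $\Omega$ are bounded. Hence $\Omega$ is closed, and $\sup(\mathrm{SDP})=0$ by Corollary 2.4.

[**The lower bound**] Put $e_i:=2d_i$ at assigned positions and $e_i:=d_i$ at the others, so that $e_1\cdots e_k=\kappa$. Let $s:=(2n+2)\epsilon\le1$. Define $x\in[0,1]^n$ by

$$x_k:=s,\qquad x_{i-1}:=x_i^{e_i}\quad(i=k,\dots,2),\qquad x_i:=0\quad(i>k).$$

Since $\theta(y)\le y^2$ for $y\ge 0$, only the first link of the chain can be violated, and $r(x)\le x_1^{e_1}=s^\kappa$. Evaluating the assumed inequality at $x$ gives

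$$0\le-s+|\mu|s^\kappa+\epsilon(1+n)=-s/2+|\mu|s^\kappa,$$

which is the stated bound. A certificate as in Theorem 4.2(i) also satisfies the assumed inequality, so the bound applies to both parts. □

**Example 4.4. (A disc and a quarter-disc)** Let $n=1$ and $d=4$. If all uncertainty sets are ellipsoids or polytopes and the value of (SDP) is finite, multipliers of size $O(\epsilon^{-3})$ suffice, however many constraints there are.

Now let $T$ be the quarter-disc $\{t\in\mathbb R^2_+\mid\|t\|\le1\}$ of [6, Example 2.6]. Minimize $-x$ subject to $t^1x^4+t^2-1\le0$ for all $t\in T$. Then $C=\{0\}$, the relaxation is tight, and $r(x)=\sqrt{1+x^8}-1\le x^8/2$. Evaluating $-x+\ell_\mu+\epsilon\ge0$ at $x=2\epsilon$ gives $|\mu|\ge(2\epsilon)^{-7}$. This matches Theorem 4.2, since $\kappa=8$.

## 5. Conclusion and further work

For feasible robust SOS-convex programs with bounded intersection ellipsoidal uncertainty, we have identified the value of the relaxation of [6] without assuming well-posedness. The types of the uncertainty sets decide whether tightness holds for all data, and whether it holds for all data with a full-dimensional feasible set. Together with $n$, $c$ and $d$, they also determine the worst-case growth of the multipliers when ordinary constraints may be added.

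Two questions remain open here. We have not bounded the constant $M$ in Theorem 4.2 in terms of the coefficients. Also, the proofs of Theorem 2.3 and Corollary 2.4 use only compactness and convexity of the uncertainty sets, whereas the classification relies on their tangent cones being polyhedral. A set-by-set classification of bounded spectrahedra would need a further argument.
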